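# A Short Proof of the Approximation Scheme for Weighted Metric Clustering via Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Weighted Metric Clustering*, the input is a metric $d$ on $n$ points and a symmetric non-negative $k\times k$ matrix $\mathbf A$. The task is to find clusters $C_1,\dots,C_k$ minimizing $\sum_{i,j}\sum_{u\in C_i}\sum_{v\in C_j}A_{ij}\,d(u,v)$. Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev proved that this problem has a polynomial-time approximation scheme (PTAS) for every fixed $k$. Their proof uses the Sherali–Adams hierarchy, an entropy argument, and a two-stage rounding procedure with outliers.

We give a short, elementary proof of their theorem. The algorithm solves $O(k/\varepsilon)$ linear programs in $nk$ variables, adds up the solutions, subtracts their entrywise maximum, and rounds greedily. Its analysis needs only the triangle inequality and the variance of a sample mean. The scheme is deterministic and allows each point to have a list of permitted clusters. It also applies to sums of objectives, which answers a question of the same authors.

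## 1 Introduction

We revisit the Weighted Metric Clustering problem of Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev [2024]. An instance consists of a metric space $(V,d)$ with $n\ge2$ points and a symmetric $k\times k$ matrix $\mathbf A$ with non-negative entries. Distinct points may be at distance zero. The number $k$ is a constant, while $\mathbf A$ belongs to the input. We seek a partition of $V$ into possibly empty clusters that minimizes

$$\mathrm{cost}(C_1,\dots,C_k)=\sum_{i=1}^k\sum_{j=1}^k A_{ij}\sum_{u\in C_i}\sum_{v\in C_j}d(u,v).\tag{$\star$}$$

We also let each point $u$ come with a non-empty list $L(u)\subseteq[k]$ of clusters that it may join. The original problem is the case where $L(u)=[k]$ for all $u$. We write OPT for the least cost of a clustering that respects the lists. Two examples show the range of the problem.

**Metric Min-$k$-Sum.** For $\mathbf A=I$, only distances inside clusters are charged. The case $k=2$ is Metric Min-Uncut.

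**Metric Multiway Cut.** If $\mathbf A$ has zeros on the diagonal and ones elsewhere, only separated pairs are charged. Singleton lists keep the terminals apart. For any $\mathbf A$, lists can also enforce non-empty clusters, by trying all ways to pin one point to each cluster.

## 2 Previous Work and Our Results

**Sherali–Adams.** The only earlier proof of a PTAS for general $\mathbf A$ that we know is that of Avdiukhin et al. [2024]. They solve a Sherali–Adams relaxation, which has $\Theta(k^{15}\varepsilon^{-17}\log k)$ rounds with the parameters of their Theorem 5.1. They extend the entropy argument of Raghavendra and Tan [2012] to obtain near-independence on $k$ candidate sets at once. They then round most points independently, reassign the outliers in a second stage, and fall back on a separate 3-approximation if that stage fails.

**Special cases.** Approximation schemes for $\mathbf A=I$ were given by Indyk [1999a] for $k=2$ and by de la Vega, Karpinski, Kenyon, and Rabani [2003] for fixed $k$. Karthik, Lee, Rabani, Schwiegelshohn, and Zhou [2026] reduced the dependence on $n$ to $n^{1+o(1)}$, which is far better than ours. These algorithms distinguish nearby clusters from well-separated ones and call an approximation scheme for metric Max-Cut or Max-$k$-Cut. For metric bisection and partitioning, de la Vega, Karpinski, and Kenyon [2004] combine hybrid placement with linearized quadratic programs.

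**Exhaustive sampling.** Arora, Karger, and Karpinski [1999] linearize a quadratic objective by guessing a sample from the optimal solution. Goldreich, Goldwasser, and Ron [1998] build a solution in stages with a fresh sample for each stage; see also Mathieu and Schudy [2008]. We use both ideas. On their own they give an additive error, whereas the optimum of $(\star)$ can be tiny and can depend on clusters of size $o(n)$.

### 2.1 Main Result

We prove the following form of the main theorem of Avdiukhin et al. [2024].

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$, there is a deterministic algorithm that finds a clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ respecting the lists. On a rational input of bit length $N$, it runs in time $n^{O(k^4/\varepsilon^5)}N^{O(1)}$.*

The only outside result we use is that linear programming over a rational polytope takes polynomial time: one can find an optimal vertex or report infeasibility [Schrijver, 1986].

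**Our Techniques.** Write the objective as $B(x,x)$ for a symmetric bilinear form $B$, and let $x^*$ be the optimum. We look for $T$ fractional solutions whose cross terms under $B$ are at most about OPT, and whose own costs are $O(\mathrm{OPT})$. Their average is nearly optimal, because the diagonal terms have total weight $1/T$. If we find the solutions one at a time, the conditions on the cross terms are *linear*.

The process can continue as long as $x^*$ satisfies these conditions. So each new solution $y$ should have small $B(y,x^*)$, which we estimate from a guessed sample of constant size. The obstacle is that a small cluster of $y$ may sit entirely on points where the estimate is wrong. We therefore keep only the part of $y$ that lies below the entrywise maximum of the *earlier* solutions. That maximum is fixed before the sample is chosen, so the sample can be made accurate on it. The discarded parts telescope, and every point loses at most $k$ of its $T$ units of mass.

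This truncation, combined with the constraints on cross terms, is the new step. The other ingredients are known:

- Replacing a cluster by a center and a size goes back to Guttmann-Beck and Hassin [1998]. Our constraint involving $h$ below plays the role of the objective $\mathrm{LP}_{\mathrm{II}}$ of Avdiukhin et al., and our truncation serves the purpose of their candidate sets.
- Sampling differences of distances, which the triangle inequality bounds, is as in Indyk [1999b].
- The $1/T$ weight of the diagonal is familiar from Maurey's proof of the approximate Carathéodory theorem; see Barman [2015].
- The final rounding is the method of conditional expectations.

## 3 Fractional Clusterings and Sampled Costs

For matrices $x,y\in\mathbb R^{V\times[k]}$, let

$$\langle x,y\rangle=\sum_{u,i}x_{ui}y_{ui},\qquad B(x,y)=\sum_{i,j}\sum_{u,v}A_{ij}\,d(u,v)\,x_{ui}\,y_{vj}.$$

Inequalities, absolute values, minima, and maxima of matrices are entrywise. The form $B$ is symmetric, and it is monotone in each argument on non-negative matrices. A clustering with indicator matrix $x$ costs $B(x,x)$.

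Fix an optimal clustering $C_1^*,\dots,C_k^*$ with indicator matrix $x^*$. Let $n_j=|C_j^*|$ and $f_j(u)=\sum_{v\in C_j^*}d(u,v)$. Let the *center* $c_j$ be a minimizer of $f_j$ over all of $V$. Summing $d(u,c_j)\le d(u,v)+d(v,c_j)$ over $v\in C_j^*$ gives

$$n_j\,d(u,c_j)\le f_j(u)+f_j(c_j)\le 2f_j(u)\qquad\text{for all }u\in V.\tag{1}$$

Define $h_{ui}=\sum_jA_{ij}\,n_j\,d(u,c_j)$. Given a number $\Lambda\ge\mathrm{OPT}$, let $P$ be the polytope of all matrices $y\ge0$ that satisfy

$$\sum_i y_{ui}=1\ \ (u\in V),\qquad \sum_u y_{ui}=n_i\ \ (i\in[k]),\qquad y_{ui}=0\ \ (i\notin L(u)),\qquad \langle h,y\rangle\le2\Lambda .$$

To write down $P$, the algorithm only needs the sizes, the centers, and $\Lambda$.

**Lemma 3.1.** *We have $x^*\in P$, and $B(y,y)\le8\Lambda$ for every $y\in P$.*

*Proof.* By (1),

$$\langle h,x^*\rangle\le2\sum_{i,j}A_{ij}\sum_{u\in C_i^*}f_j(u)=2B(x^*,x^*).\tag{2}$$

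Hence $x^*\in P$. For $y\in P$, substitute $d(u,v)\le d(u,c_j)+d(c_j,c_i)+d(c_i,v)$ into the definition of $B(y,y)$. Since $\mathbf A$ is symmetric and the columns of $y$ sum to $n_1,\dots,n_k$, the first and last terms each contribute $\langle h,y\rangle$. By (1), the middle term contributes

$$\sum_{i,j}A_{ij}\,n_j\,n_i\,d(c_j,c_i)\le2\sum_{i,j}A_{ij}\,n_j\,f_i(c_j)=2\langle h,x^*\rangle .$$

Therefore

$$B(y,y)\le2\langle h,y\rangle+2\langle h,x^*\rangle,\tag{3}$$

and the right-hand side is at most $8\Lambda$. $\square$

### 3.1 Estimating the Cost Against the Optimum

We now estimate the linear function $B(\cdot\,,x^*)$. Let

$$b_{ui}=\sum_jA_{ij}\big(f_j(u)-f_j(c_j)\big).$$

The choice of centers gives $b\ge0$. The coefficient of $z_{ui}$ in $B(z,x^*)$ is $b_{ui}+\sum_jA_{ij}f_j(c_j)$, and the second summand is non-negative and does not depend on $u$. Consequently,

$$B(z,x^*)-B(x^*,x^*)\le\langle b,\,z-x^*\rangle\qquad\text{whenever }\sum_uz_{ui}\le n_i\text{ for all }i.\tag{4}$$

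A *sample* is an array $S=(v_{j\ell})_{j\in[k],\,\ell\in[s]}$ of points of $V$. It defines the following estimate of $b$:

$$g^S_{ui}=\max\Big\{0,\ \sum_jA_{ij}\,\frac{n_j}{s}\sum_{\ell=1}^s\big(d(u,v_{j\ell})-d(c_j,v_{j\ell})\big)\Big\}.$$

**Lemma 3.2.** *For every matrix $w\ge0$, there is a sample $S$ with $\langle|g^S-b|,w\rangle\le\langle h,w\rangle/\sqrt s$.*

*Proof.* Draw each $v_{j\ell}$ independently and uniformly from $C_j^*$. If $C_j^*$ is empty, choose these points arbitrarily, since all terms with this $j$ vanish.

The variable $n_j\big(d(u,v_{j\ell})-d(c_j,v_{j\ell})\big)$ has mean $f_j(u)-f_j(c_j)$. By the triangle inequality, its absolute value is at most $n_j\,d(u,c_j)$. Its average over $\ell$ thus has standard deviation, and hence mean absolute deviation, at most $n_j\,d(u,c_j)/\sqrt s$. Sum over $j$ with weights $A_{ij}$. Since $b_{ui}\ge0$, taking the maximum with $0$ cannot increase the error, so

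$$\mathbb E\,|g^S_{ui}-b_{ui}|\le h_{ui}/\sqrt s.\tag{5}$$

Multiplying by $w_{ui}$ and summing shows that the claimed bound holds in expectation, and therefore for some $S$. $\square$

## 4 Main Algorithm

**Algorithm Outline.** Algorithm 1 runs for $T$ rounds. Round $t$ computes an LP solution $y^t$, its retained part $z^t$, and the running maximum $m^t$. To *guess* means to try every possibility. We abandon any branch that meets an infeasible LP and return the cheapest clustering found on the other branches.

> **Algorithm 1:** PTAS via averaging
>
> **parameters:** $\delta=1/\lceil15/\varepsilon\rceil$, $\ T=k/\delta$, $\ s=(2T/\delta)^2$
>
> 1. Guess the sizes $n_j$, the centers $c_j$, and a number $\Lambda$ with $(1-2\delta)\Lambda\le\mathrm{OPT}\le(1-\delta)\Lambda$. Set $m^0=0$.
> 2. For $t=1,\dots,T$:
>    - Guess a sample $S$.
>    - Let $y^t$ be an optimal vertex of the linear program
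>      $$\text{minimize }\langle g^S,y\rangle\quad\text{subject to }\ y\in P\ \text{ and }\ B(z^r,y)\le\Lambda\ \text{ for all }r<t.$$
>    - Set $z^t=\min(y^t,m^{t-1})$ and $m^t=\max(y^t,m^{t-1})$.
> 3. Round $Z=z^1+\dots+z^T$ to a clustering using Lemma 4.2.

**Analysis.** We first show that suitable samples keep $x^*$ feasible in every round.

**Lemma 4.1.** *Suppose that the guesses in Step 1 are correct. Then the samples can be chosen so that, for every $t$, the LP of round $t$ is feasible and $B(z^t,x^*)\le\Lambda$.*

*Proof.* We use induction on $t$. Suppose that the samples of the earlier rounds have been chosen. By Lemma 3.1 and the induction hypothesis, $x^*$ is feasible in round $t$.

The matrix $w=m^{t-1}+x^*$ is already determined. It is at most $y^1+\dots+y^{t-1}+x^*$, a sum of $t$ points of $P$, so $\langle h,w\rangle\le2T\Lambda$. By Lemma 3.2, we can choose the sample of round $t$ so that $g=g^S$ satisfies

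$$\langle|g-b|,w\rangle\le2T\Lambda/\sqrt s=\delta\Lambda .$$

Since $z^t\le y^t$, inequality (4) applies to $z^t$. Moreover, $\langle g,z^t\rangle\le\langle g,y^t\rangle\le\langle g,x^*\rangle$, because $g\ge0$ and $y^t$ is optimal. Since $0\le z^t\le m^{t-1}$, we also have $|z^t-x^*|\le w$. Using these three facts in order, we get

$$B(z^t,x^*)-\mathrm{OPT}\ \le\ \langle b,\,z^t-x^*\rangle\ \le\ \langle b-g,\,z^t-x^*\rangle\ \le\ \langle|b-g|,\,w\rangle\ \le\ \delta\Lambda .$$

As $\mathrm{OPT}\le(1-\delta)\Lambda$, this gives $B(z^t,x^*)\le\Lambda$. $\square$

**Lemma 4.2.** *Let $Z\ge0$ have all row sums at least $\rho>0$. In polynomial time, we can find a clustering of cost at most $B(Z,Z)/\rho^2$ that puts $u$ in cluster $i$ only if $Z_{ui}>0$.*

*Proof.* Divide each row of $Z$ by its sum. The result $x$ satisfies $x\le Z/\rho$, so $B(x,x)\le B(Z,Z)/\rho^2$. Since $d(u,u)=0$, the value $B(x,x)$ is an affine function of row $u$ when the other rows are fixed. That row is a convex combination of the unit vectors $e_i$ with $Z_{ui}>0$, so replacing it by the best of them does not increase $B(x,x)$. Do this for each row in turn. $\square$

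*Proof of Theorem 2.1.* **Cost.** Consider the branch given by Lemma 4.1. The identity $z^t+m^t=y^t+m^{t-1}$ telescopes to

$$Z=y^1+\dots+y^T-m^T.$$

Thus $Z_{ui}=0$ for $i\notin L(u)$. The entries of $m^T$ are at most $1$, so every row of $Z$ sums to at least $T-k=(1-\delta)T$.

For $r<t$, the LP constraints give $B(z^r,z^t)\le B(z^r,y^t)\le\Lambda$. Lemma 3.1 gives $B(z^t,z^t)\le B(y^t,y^t)\le8\Lambda$. Hence

$$B(Z,Z)\le T(T-1)\Lambda+8T\Lambda\le(1+7\delta)\,T^2\Lambda .$$

By Lemma 4.2, this branch produces a clustering that respects the lists and costs at most

$$\frac{1+7\delta}{(1-\delta)^2}\,\Lambda\ \le\ \frac{1+7\delta}{(1-\delta)^2(1-2\delta)}\,\mathrm{OPT}\ \le\ \frac{1+7\delta}{1-4\delta}\,\mathrm{OPT}\ \le\ (1+15\delta)\,\mathrm{OPT}\ \le\ (1+\varepsilon)\,\mathrm{OPT}.$$

The third inequality uses $\delta\le1/15$.

**Running time.** We first list the candidates for $\Lambda$. Let $M$ be the largest term $A_{ij}\,d(u,v)$ paid by the optimal clustering. There are at most $k^2n^2$ possibilities for $M$, and $M\le\mathrm{OPT}\le n^2M$. The interval $[\mathrm{OPT}/(1-\delta),\,\mathrm{OPT}/(1-2\delta)]$ has length at least $\delta M$ and lies in $[0,2n^2M]$. It therefore contains $p\delta M$ for some integer $0\le p\le2n^2/\delta$. This also holds when $\mathrm{OPT}=0$.

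The sizes and centers have $n^{O(k)}$ possibilities, and the $T$ samples have $n^{ksT}=n^{O(k^4/\varepsilon^5)}$. Each branch solves at most $T$ linear programs in $nk$ variables. By Cramer's rule, bit lengths grow by a factor of at most $(nk)^{O(1)}$ per round, and so by $(nk)^{O(T)}$ overall. The total time is $n^{O(k^4/\varepsilon^5)}N^{O(1)}$. $\square$

## 5 Application: Sums of Objectives

In their conclusion, Avdiukhin et al. [2024] raise the problem of minimizing a sum of several objectives of the form $(\star)$. The same proof handles it.

**Theorem 5.1.** *Theorem 2.1 holds for a sum of any number of objectives $(\star)$ on the same set $V$, each with its own metric $d^a$ and its own symmetric non-negative $k\times k$ matrix $\mathbf A^a$.*

*Proof.* For $i\le j$, the function $\sum_aA^a_{ij}d^a$ is a metric, with zero distances allowed. Pair it with the matrix that has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. This rewrites the total cost as a sum of at most $k^2$ objectives.

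Let $x^*$ minimize the total cost. Guess separate centers for each summand, at a cost of at most $n^{k^3}$ branches, and use a common sample in each round. Define $B$, $h$, $b$, and $g^S$ as the sums of the corresponding objects over the summands.

The proofs of (2)–(5) use neither the optimality of $x^*$ nor the constraint $\langle h,y\rangle\le2\Lambda$. These four inequalities therefore hold for each summand, and by addition for the sums. Lemmas 3.1 and 3.2 follow, and Section 4 applies as written. In particular, each pair of points still pays one of at most $k^2$ known amounts, so $\Lambda$ can be guessed as before. $\square$

## 6 Conclusion

The PTAS for Weighted Metric Clustering follows from a short sequence of ordinary linear programs and a telescoping truncation. Since the truncation leaves *every* point with almost all of its mass, no outliers arise.

Our rounding does not preserve cluster sizes, so we do not address the question of Avdiukhin et al. [2024] about cardinality constraints. We also leave open whether general $\mathbf A$ admits a scheme with running time $f(k,\varepsilon)\,N^{O(1)}$, as $\mathbf A=I$ does [Karthik et al., 2026].
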